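# The Limits of Recalibration by Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Song and Hero showed that uniform-mass binning (UMB) recalibrates a binary classifier with risk $\tilde O(n^{-2/3})$ by balancing calibration against sharpness. We determine how much can be gained by choosing the bins differently. Consider an oracle that sees the sample, knows the true distribution, and picks the best of all $2^{n-1}$ ways to cut the sorted scores into bins. We characterize its risk, up to universal constants and an additive $O(1/n)$, for every continuous score with a monotone calibration curve and every sample size. The oracle gains only a constant factor over the best bins chosen without the labels, even when calibration is weighted arbitrarily more heavily than sharpness. Consequently, no choice of these bins improves the exponent $2/3$ at any distribution with a nonconstant curve satisfying the assumptions of Sun et al. In contrast, a plain average of UMB fits has risk $O(n^{-3/4})$ on smooth curves, and no fixed convex weighting improves this exponent.

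## 1 Introduction

Histogram binning is a standard way to repair the probabilities reported by a classifier. The range of scores is cut into intervals, and each score is replaced by the average label in its interval. Many familiar methods differ only in where they put the cuts, including UMB, isotonic regression, and regression trees on the score.

Sun, Song and Hero [SSH23] evaluate a recalibration function by the sum of a calibration risk and a sharpness risk. For UMB with $B$ bins, they bound these by $\tilde O(B/n)$ and $O(B^{-2})$, which leads to $B\asymp n^{1/3}$. Their analysis leaves open whether better bins could avoid this trade-off. A rule that uses the labels might place its cuts so that the noise cancels inside each bin. Minimax bounds do not rule this out at a given distribution. For instance, the calibration curve in the simulations of [SSH23] belongs to a parametric family, so it can be estimated much more accurately than UMB estimates it.

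We prove that the trade-off persists at each distribution, even if the cuts are chosen with full knowledge of that distribution.

### 1.1 Related work

**Histogram binning.** Binning and isotonic regression were brought to recalibration in [ZE01, ZE02]. Calibration guarantees for UMB appear in [KLM19, GR21], and label-dependent choices of bins in [NCH15, RCSM22]. The number of distinct fitted values is bounded in [RBRS26]. The closest work is [SSH23], which also gives an example where its sharpness bound has the right order.

**Lower bounds.** The minimax recalibration risk over monotone curves has order $n^{-2/3}$. See [LY26], and see [CGS15] for local minimax bounds in Gaussian regression. A worst-case lower bound for online recalibration is proved in [HTY26]. These results find a hard instance within a class and do not bound the risk at a prescribed distribution.

**Choosing and averaging histograms.** Classical calculations treat deterministic cells [FD81, Kog87]. Realized loss is uniformly close to expected loss over families of estimators satisfying a summability condition [Li87]. That conclusion fails for the family of all partitions (Remark 1), and we know of no earlier characterization of the smallest realized loss over this family. The idea that averaging histograms reduces bias is well established [Sco85, AG14]. Averaging UMB over the number of bins was proposed in [NCH15].

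### 1.2 Contributions

First, we find the order of the oracle's risk for every monotone curve, with an exponential probability bound (Theorem 1). For the total risk, monotonicity can be dropped if the curve stays away from 0 and 1 (Theorem 2).

Second, we deduce that the rate and the calibration–sharpness trade-off of [SSH23] are optimal among binning rules, up to logarithms, distribution by distribution (Corollary 3).

Third, we show that averaging UMB fits beats the oracle by a polynomial factor, and we find the exact exponent (Theorem 4).

### 1.3 Organization

Section 2 recalls the risks, and Section 3 defines the oracle. Section 4 treats arbitrary bins, Section 5 treats averaging, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $|I|$ for the length of an interval and $\|\cdot\|$ for the norm of $L^2[0,1]$. The letters $c,C$ denote positive constants that may change between occurrences.

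### 2.2 Calibration and sharpness

Let $Z=f(X)\in[0,1]$ be a score, $Y\in\{0,1\}$ a label, and $h^*(z)=\mathbb E[Y\mid Z=z]$. We observe $n$ IID copies $(z_i,y_i)$ of $(Z,Y)$. The risks of [SSH23] are

$$R^{\rm cal}(h)=\mathbb E\big(h(Z)-\mathbb E[Y\mid h(Z)]\big)^2,\qquad R^{\rm sha}(h)=\mathbb E\big(\mathbb E[Y\mid h(Z)]-h^*(Z)\big)^2,$$

and their sum $R(h)=\mathbb E(h(Z)-h^*(Z))^2$. That paper uses three assumptions.

- **(A1)** The distribution function $F_Z$ is absolutely continuous.
- **(A2)** $h^*$ is nondecreasing on the support of $Z$.
- **(A3)** $h^*(z')-h^*(z)\le K(F_Z(z')-F_Z(z))$ for some $K$ and all $z\le z'$.

We assume (A1) throughout. Replacing $Z$ by $F_Z(Z)$ maps intervals to intervals and almost surely preserves bin memberships and risks. We therefore **take $Z$ to be uniform on $[0,1]$**, and write $\eta=h^*\circ F_Z^{-1}$ for the calibration curve on this scale. Under (A2) and (A3), $\eta$ is nondecreasing and $K$-Lipschitz.

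## 3 Optimal binning

A *scheme* $\mathcal B$ partitions $[0,1]$ into finitely many intervals $[0,u_1],(u_1,u_2],\dots,(u_{B-1},1]$. The points $u_b$ are its *cuts*. For an interval $I$, let $\hat\mu_I$ be the average observed label in $I$, and put

$$\mu_I=\frac1{|I|}\int_I\eta,\qquad V(I)=\int_I(\eta-\mu_I)^2=\min_a\int_I(\eta-a)^2 .$$

The scheme produces the recalibration function $\hat h_{\mathcal B}=\sum_{I\in\mathcal B}\hat\mu_I\mathbf 1_I$.

**Definition 1 (Admissible schemes).** A scheme is *admissible* if each bin contains a sample score, and each bin other than the first and last either has sample scores as both endpoints or contains at least three sample scores. Let $\mathfrak A$ be the set of admissible schemes.

Thus $\mathfrak A$ contains all $2^{n-1}$ schemes that cut at order statistics, which is the convention of [SSH23]. It also allows arbitrary cuts when every bin holds three observations or more.

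Define

$$\mathrm{Cal}(\mathcal B)=\sum_{I\in\mathcal B}|I|(\hat\mu_I-\mu_I)^2,\qquad \mathrm{Sha}(\mathcal B)=\sum_{I\in\mathcal B}V(I),\qquad L_\lambda=\mathrm{Cal}+\lambda\,\mathrm{Sha}.$$

We always have $L_1(\mathcal B)=R(\hat h_{\mathcal B})$. If the bin averages are distinct, then $\mathrm{Cal}$ and $\mathrm{Sha}$ equal $R^{\rm cal}$ and $R^{\rm sha}$. Otherwise they are the limits of these risks when ties are broken by a vanishing perturbation, as in [GR21]. A small $\lambda$ gives priority to calibration.

**Definition 2 (Fixed-bin benchmark).** With the infimum taken over deterministic schemes, let

$$\Psi_{n,\lambda}=\inf_{\mathcal J}\sum_{J\in\mathcal J}\Big\{\frac{\mu_J(1-\mu_J)}n+\lambda V(J)\Big\}.\tag{1}$$

This is the usual sum of variance and approximation error for bins chosen in advance.

**Problem 1.** How much smaller than $\Psi_{n,\lambda}$ can the oracle loss $\inf_{\mathcal B\in\mathfrak A}L_\lambda(\mathcal B)$ be?

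**Remark 1.** The variance term in (1) does not bound $\mathrm{Cal}$ from below for label-dependent schemes. Take $\eta\equiv1/2$, and cut whenever the sorted labels read so far contain equally many zeros and ones. This typically creates order $\sqrt n$ bins. All but possibly the last have zero error.

## 4 Recalibration via arbitrary binning

### 4.1 The risk of the oracle

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds under (A1) and (A2), for every $n\ge1$ and $\lambda\in(0,1]$.*

*(i) With probability at least $1-C\exp(-cn\Psi_{n,\lambda})$,*

$$L_\lambda(\mathcal B)\ge c\,\Psi_{n,\lambda}\qquad\text{simultaneously for all }\mathcal B\in\mathfrak A .$$

*(ii) There is an admissible scheme $\mathcal B$, depending on $\lambda$, the distribution and the scores but not on the labels, such that*

$$\mathbb E L_\lambda(\mathcal B)\le C(\Psi_{n,\lambda}+1/n).$$

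Since $xe^{-cx}$ is bounded for $x\geq0$, the two parts give

$$\mathbb E\inf_{\mathcal B\in\mathfrak A}L_\lambda(\mathcal B)+\frac1n\ \asymp\ \Psi_{n,\lambda}+\frac1n$$

with universal constants. The curve may jump, be singular, or reach 0 and 1. For the total risk, we can also allow curves with no shape constraint.

**Theorem 2.** *Suppose that (A1) holds and that $\eta$ is any measurable function with $\tau\le\eta\le1-\tau$, where $\tau>0$. Then both parts of Theorem 1 hold for $\lambda=1$, with constants depending only on $\tau$.*

**Proof sketch.** We divide $[0,1]$ into blocks on which leaving the block uncut costs about as much as the variance of one bin. A scheme that approximates $\eta$ well on a block must cut most of a weighted family of windows inside it. Each window is short relative to its distance from the ends of the block.

Between any two cuts, the fitted values and the labels have the same sum, whatever further cuts are made. With constant probability, the label noise between two separated windows is large for every placement of one cut in each. The oracle then incurs either sharpness risk or calibration risk. Summing over disjoint groups of blocks gives the result, with no union bound over schemes.

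### 4.2 Rates at a fixed distribution

Under (A2), the derivative $\eta'$ exists almost everywhere. Put

$$\Gamma=\int_0^1\big(\eta(1-\eta)\eta'\big)^{2/3}.$$

**Corollary 3.** *Suppose that (A1) and (A2) hold and $\Gamma>0$. There are $n_0$ and $s_0>0$ depending on the distribution, and universal constants $c,C>0$, such that the following holds for $n\ge n_0$.*

*(a) With probability at least $1-C\exp(-c\Gamma n^{1/3})$, every admissible scheme satisfies*

$$R(\hat h_{\mathcal B})\ge c\,\Gamma n^{-2/3}.$$

*(b) Let $\Gamma n^{-2/3}\le s\le s_0$. With probability at least $1-C\exp(-c\Gamma^{3/2}/\sqrt s)$, every admissible scheme with $\mathrm{Sha}(\mathcal B)\le s$ satisfies*

$$\mathrm{Cal}(\mathcal B)\ge\frac{c\,\Gamma^{3/2}}{n\sqrt s}.$$

**Comparison with UMB [SSH23].** Under (A1)–(A3), $\eta$ is absolutely continuous, so $\Gamma>0$ unless $\eta$ is constant. Part (a) therefore matches the exponent of [SSH23] at every nonconstant instance of its assumptions. Taking $s\asymp B^{-2}$ in (b) shows that, in the stated range, a scheme as sharp as UMB must have $\mathrm{Cal}=\Omega(B/n)$. The Gaussian example of [SSH23] also has $\Gamma>0$.

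**Remark 2 (Singular curves).** Theorem 1 also gives rates when $\Gamma=0$. If $\eta$ is the Cantor function, the oracle's risk has order $n^{-\log6/\log12}$.

To see this, choose $k$ with $12^k\asymp n$. Each of the $2^k$ intervals at stage $k$ of the Cantor construction has $V\asymp1/n$. Cutting at their endpoints gives $\Psi_{n,1}=O(2^k/n)$. Conversely, half of these intervals have $\eta\in[1/4,3/4]$. With at most one exception, each of those is either uncut or contains the left endpoint of a bin with mean in $[1/4,3/4]$. Either possibility costs $\Omega(1/n)$ in (1).

## 5 Recalibration via averaged binning

The preceding bounds concern a single scheme. They can be overcome by averaging schemes, even uniform-mass ones. Let $\hat h_B$ be the UMB fit, whose cuts are the order statistics $z_{(\lfloor nb/B\rfloor)}$ for $1\le b<B$.

**Theorem 4.** *Suppose that (A1) holds and that $\eta$ has a Lipschitz derivative on $[0,1]$. With $m=\lceil n^{1/4}\rceil$,*

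$$\mathbb E\,R\Big(\frac1m\sum_{B=m+1}^{2m}\hat h_B\Big)=O(n^{-3/4}).$$

*If also $\eta'>0$ on $[0,1]$, then, uniformly over deterministic probability vectors $(w_1,\dots,w_n)$,*

$$\mathbb E\,R\Big(\sum_{B=1}^n w_B\hat h_B\Big)=\Omega(n^{-3/4}).$$

*The implied constants depend on $\eta$.*

On every nonconstant monotone curve with this smoothness, the average beats the oracle by a factor $\Omega(n^{1/12})$, although it uses no knowledge of the distribution. Local linear smoothing attains the still faster rate $n^{-4/5}$. Theorem 4 identifies the limit for fixed convex combinations of UMB fits.

## 6 Discussion

The fixed-bin calculation (1) gives the right order of risk even for the best label-dependent bins. Under the assumptions of [SSH23], improving the exponent requires going beyond the label averages of one partition. Replacing labels by fitted values [KLM19] and averaging partitions are two ways to do so.

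We have not optimized constants, and the constant $c$ produced by our proof is very small. The best constant remains open. So do the removal of $\tau$ from Theorem 2 and the treatment of bins with arbitrary endpoints that contain only one or two observations.

## Appendix A. Proof of the lower bounds in Theorems 1 and 2

Until the last step, we use the Poisson model. The scores form a Poisson process of rate $n$ on $[0,1]$, and a score $z$ receives an independent $\mathrm{Bernoulli}(\eta(z))$ label. Write $\mathbb P$ for this law and $\eta_{\mathcal B}=\sum_{I\in\mathcal B}\mu_I\mathbf 1_I$.

### A.1 Sharpness risk lower bound

The first lemma uses a Whitney cover and a discrete Hardy inequality, as in standard proofs of Poincaré inequalities.

**Lemma 5.** *Let $J$ be an interval with $V(J)>0$. There is a probability distribution $\pi$ on countably many open intervals $T\subset J$, called windows, with $|T|\le3\operatorname{dist}(T,\partial J)$, such that every scheme satisfies*

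$$\int_J(\eta-\eta_{\mathcal B})^2\ge\frac{V(J)}{100}\,\pi\{T:T\text{ contains no cut of }\mathcal B\}.$$

*Proof.* Rescale to $J=(0,1)$. Put $a_j=2^{j-1}$ for $j\le0$ and $a_j=1-2^{-j-1}$ for $j\ge0$. The windows $T_j=(a_{j-1},a_{j+1})$, $j\in\mathbb Z$, satisfy the length condition and cover each point at most twice.

Let $O_j=T_j\cap T_{j+1}$, $\nu_j=\mu_{T_j}$, and $d_j=|O_j|^{1/2}|\nu_{j+1}-\nu_j|$. The triangle inequality in $L^2(O_j)$ gives

$$d_j^2\le2V(T_j)+2V(T_{j+1}).$$

For $j\ge0$ we have $|O_j|=2^{-j-2}$, so

$$|O_j|^{1/2}|\nu_j-\nu_0|\le\sum_{0\le i<j}2^{-(j-i)/2}d_i .$$

Since $(\sum_{k\ge1}2^{-k/2})^2<6$, Young's convolution inequality yields

$$\sum_{j\ge0}|O_j|(\nu_j-\nu_0)^2\le6\sum_{i\ge0}d_i^2.$$

The left half of $J$ is symmetric. Therefore

$$V(J)\le\int_J(\eta-\nu_0)^2\le2\sum_jV(T_j)+12\sum_jd_j^2\le50\sum_jV(T_j).$$

Take $\pi(T_j)$ proportional to $V(T_j)$. On an uncut window, $\eta_{\mathcal B}$ is constant, so its squared error there is at least $V(T_j)$. Sum over uncut windows and use the overlap bound. ∎

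### A.2 Calibration risk lower bound

Fix $\kappa\ge2$. For $p>0$, call an interval $H$ *$p$-regular* if there is a function $g$ on $H$ such that

- $\eta$ and $g$ take values in $[p,\min\{\kappa p,1-1/\kappa\}]$ on $H$;
- $g$ has total variation at most $2\kappa p$;
- $\int_H(\eta-g)^2\le3p/n$.

Subintervals inherit this property.

**Lemma 6.** *There is $q=q(\kappa)>0$ with the following property. Let $T,G,T'$ be consecutive intervals whose union $H$ is $p$-regular. Suppose that $|T|,|T'|\le3|G|$ and $|G|\ge1/(\kappa^2np)$. There is an event $E(T,T')$, determined by the data in $H$ and of probability at least $q$, on which every admissible scheme with cuts $s\in T$ and $t\in T'$ satisfies*

$$\sum_{I\in\mathcal B,\ I\subset(s,t]}|I|(\hat\mu_I-\mu_I)^2\ge\frac p{\kappa^2n}.\tag{2}$$

*Proof.* Put $m=n|H|$, $M=mp$ and $D=420\kappa$.

If $M\le D^2$, use the event that $H$ contains no positive label. It has probability at least $e^{-\kappa D^2}$. On it, the sum in (2) is at least $p^2|G|$, as required. From now on assume $M>D^2$, and put $\delta=D/\sqrt M<1$.

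**Step 1. The event.** Let $x_1<x_2<\cdots$ be the scores in $H$. Let $N(I)$ and $N_1(I)$ count the scores and the positive labels in $I$. Define $E$ by four conditions.

- (E1) $|N_1(I)-(1-\delta)n\int_I\eta|\le6\sqrt{\kappa M}$ for all intervals $I\subset H$.
- (E2) $\big|N(I)-n|I|\big|\le6\sqrt m$ for all intervals $I\subset H$.
- (E3) $\sum_i\{n(x_{i+2}-x_i)\}^{-1}\le9m$.
- (E4) At most $9m/\sqrt M$ indices satisfy $n(x_{i+1}-x_i)\le M^{-1/2}$.

Let $\mathbb Q$ be the law obtained by replacing $\eta$ with $(1-\delta)\eta$ on $H$. Under $\mathbb Q$, each condition fails with probability at most $1/9$.

For (E1) and (E2), apply Kolmogorov's maximal inequality to the centered counting processes. Their terminal variances are at most $\kappa M$ and $m$. For (E3) and (E4), continue the process to the right of $H$ and apply Markov's inequality. Indeed, $H$ contains $m$ points on average, and the spacings after $x_i$, multiplied by $n$, are standard exponentials independent of $x_i$ and of each other. The reciprocal of a sum of two such variables has mean 1.

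Thus $\mathbb Q(E)\ge1/2$. The likelihood ratio satisfies

$$\mathbb E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\exp\Big(n\delta^2\int_H\frac{\eta}{1-\eta}\Big)\le e^{\kappa^2D^2}.$$

By Cauchy–Schwarz, $\mathbb P(E)\ge q:=\frac14e^{-\kappa^2D^2}$.

Suppose now that $E$ holds and that some admissible scheme violates (2). All sums below run over its bins in $(s,t]$. Let $g_I$ be the mean of $g$ on $I$, and put $e_I=g_I-\hat\mu_I$. Jensen's inequality gives

$$n\sum|I|e_I^2\le2n\sum|I|(\hat\mu_I-\mu_I)^2+2n\int_H(\eta-g)^2\le8p.\tag{3}$$

We derive incompatible bounds on

$$S:=\sum N(I)e_I=\sum N(I)g_I-N_1((s,t]).$$

**Step 2. A lower bound for $S$.** The sequence of means $g_I$ has total variation at most that of $g$. Summation by parts and (E2) give

$$\Big|\sum(N(I)-n|I|)g_I\Big|\le18\kappa p\sqrt m\le18\kappa\sqrt M .$$

By Cauchy–Schwarz, $n|\int_s^t(g-\eta)|\le\sqrt{3M}$. Since $t-s\ge|G|\ge|H|/7$, condition (E1) gives

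$$n\int_s^t\eta-N_1((s,t])\ge\delta M/7-6\sqrt{\kappa M}.$$

Together, these imply $S\ge(D/7-25\kappa)\sqrt M=35\kappa\sqrt M$.

**Step 3. An upper bound for $S$.** Consider first a bin with $N(I)\ge2$. By admissibility, its closure contains $k\ge\max\{3,N(I)\}$ scores. It therefore contains $r=\lfloor(k-1)/2\rfloor\ge N(I)/4$ segments $[x_i,x_{i+2}]$ with disjoint interiors. Cauchy–Schwarz over these segments gives

$$\frac{r^2}{n|I|}\le\sum_{\text{these }i}\frac1{n(x_{i+2}-x_i)}.$$

Different bins use different segments, so (E3) implies $\sum_{N(I)\ge2}N(I)^2/(n|I|)\le144m$. By (3) and Cauchy–Schwarz, these bins contribute at most $\sqrt{144m\cdot8p}\le34\sqrt M$ to $S$.

A bin with $N(I)=1$ has the form $(x_i,x_{i+1}]$. If its label is 1, then $e_I\le0$. If its label is 0, then $p\le e_I\le\kappa p$. By (E4), at most $9\sqrt M/p$ bins of the latter kind have $n|I|\le M^{-1/2}$. By (3), at most $8\sqrt M/p$ of them are longer. Their total contribution is at most $17\kappa\sqrt M$.

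Hence $S\le(34+17\kappa)\sqrt M\le34\kappa\sqrt M$, contradicting Step 2. ∎

### A.3 Combining the two bounds

For an interval $\Lambda$, define the local loss

$$\ell_\Lambda(\mathcal B)=\sum_{I\in\mathcal B,\ I\subset\Lambda}|I|(\hat\mu_I-\mu_I)^2+\lambda\int_\Lambda(\eta-\eta_{\mathcal B})^2 .$$

The local losses of disjoint intervals sum to at most $L_\lambda(\mathcal B)$.

**Lemma 7.** *Let $\lambda\in(0,1]$. Suppose that a $p$-regular interval $\Lambda$ is the union of consecutive intervals $J,J_0,J'$, each with $V=p/(\lambda n)$. There is an event $E_\Lambda$, determined by the data in $\Lambda$ and of probability at least $q/2$, on which $\ell_\Lambda(\mathcal B)\ge c(\kappa)p/n$ for all $\mathcal B\in\mathfrak A$.*

*Proof.* Take $\pi,\pi'$ from Lemma 5 for $J,J'$. Since $p/n\le V(J_0)\le\kappa^2p^2|J_0|$, every pair of windows $T\subset J$, $T'\subset J'$ satisfies the hypotheses of Lemma 6, with $G$ the interval between them. The random variable

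$$\xi=\sum_{T,T'}\pi(T)\pi'(T')\mathbf 1_{E(T,T')}$$

lies in $[0,1]$ and has mean at least $q$. Thus $E_\Lambda=\{\xi\ge q/2\}$ has probability at least $q/2$.

On $E_\Lambda$, fix an admissible scheme. If it cuts both windows of a pair for which $E(T,T')$ holds, then (2) proves the claim. Otherwise, every such pair includes an uncut window, so

$$\pi\{\text{uncut windows}\}+\pi'\{\text{uncut windows}\}\ge q/2.$$

Lemma 5 then gives $\ell_\Lambda(\mathcal B)\ge qp/(200n)$. ∎

### A.4 Completing the proof

**Step 1. Level intervals.** For Theorem 1, take $\kappa=2$. For each $p\in\{1/4,1/8,\dots\}$ with $p\ge1/n$, form the two *level intervals*

$$\{p<\eta\le2p\},\qquad\{p<1-\eta\le2p,\ \eta>1/2\},$$

discarding those of length zero. The first is $p$-regular with $g=\eta$. The second is $p$-regular after the labels are flipped, which leaves all losses unchanged.

At most two end intervals remain. On one $\eta\le2/n$, and on the other $1-\eta\le2/n$. Each costs $O(1/n)$ as a bin in (1). Finally, split at $1/2$ the interval containing that point. The parameters $p$ of all level intervals sum to at most 2.

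For Theorem 2, take $p=\tau$ and $\kappa=1/\tau$, and use the two halves of $[0,1]$ as level intervals.

**Step 2. Blocks.** From the left end of each level interval, successively remove blocks with $V=p/(\lambda n)$. This is possible because $b\mapsto V((a,b])$ is continuous and starts at zero. Each block has length at least $1/(\kappa^2np)$, so the process ends, leaving a remainder with smaller $V$. Group consecutive blocks into triples $\Lambda$, leaving at most two blocks ungrouped in each level interval. Write $p_\Lambda$ for the parameter of a triple.

Lemma 7 applies to every triple. For Theorem 1, regularity is inherited from the level interval. For Theorem 2, let $g$ equal the mean of $\eta$ on each of the three blocks. Its variation is at most $2=2\kappa p$, and $\int_\Lambda(\eta-g)^2=3p/n$ because $\lambda=1$.

Use all blocks, remainders and end intervals as a scheme in (1). Each block or remainder costs at most $(\kappa+1)p/n$. Therefore

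$$n\Psi_{n,\lambda}\le3(\kappa+1)\sum_\Lambda p_\Lambda+C .$$

Keep only the triples in the half of $[0,1]$ where their parameters have the larger sum, and call that sum $W$. Then $W\ge cn\Psi_{n,\lambda}-C$.

**Step 3. Concentration.** The events $E_\Lambda$ are independent. Put $\Sigma=\sum p_\Lambda\mathbf 1_{E_\Lambda}$, summed over the retained triples. Since $1-e^{-p}\ge p/2$ on $[0,1]$, we have $\mathbb Ee^{-\Sigma}\le e^{-qW/4}$. Hence

$$\mathbb P(\Sigma\le qW/8)\le e^{-qW/8}.$$

By Lemma 7, every admissible scheme has $L_\lambda\ge c\Sigma/n$.

**Step 4. Fixed sample size.** The IID model is the Poisson model conditioned on having $n$ points. Let $A$ be an event determined by one half of $[0,1]$. The count in the other half is independent of the first half, so

$$\mathbb P(A\mid n\text{ points})\le\mathbb P(A)\,\frac{\max_k\Pr(\mathrm{Poi}(n/2)=k)}{\Pr(\mathrm{Poi}(n)=n)}\le C\,\mathbb P(A)$$

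by Stirling's formula. Apply this to $A=\{\Sigma\le qW/8\}$. Part (i) follows when $n\Psi_{n,\lambda}$ exceeds a sufficiently large constant. In the remaining case it holds trivially after enlarging $C$. ∎

## Appendix B. Proof of the upper bounds in Theorems 1 and 2

Choose a deterministic scheme $\mathcal J$ whose cost in (1) is at most $\Psi_{n,\lambda}+1/n$. Let $\omega$ be the sum of the oscillations of $\eta$ on its bins and the absolute jumps of $\eta_{\mathcal J}$. Under (A2), $\omega\le2$. In Theorem 2,

$$\omega\le2\,\#\mathcal J\le\frac{2(n\Psi_{n,1}+1)}{\tau(1-\tau)}.$$

Define $\mathcal B$ by cutting at the largest sample score in every occupied bin of $\mathcal J$ except the last. This scheme is admissible and ignores the labels. Each occupied $J$ corresponds to a bin $I(J)\in\mathcal B$ with the same observations.

Put $\tilde\eta=\sum\mu_J\mathbf 1_{I(J)}$, and let $\Pi$ be the orthogonal projection that averages over the bins of $\mathcal B$. Since $\Pi\tilde\eta=\tilde\eta$,

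$$\begin{aligned}\mathrm{Sha}(\mathcal B)&\le2\sum_JV(J)+2\|\tilde\eta-\eta_{\mathcal J}\|^2,\\ \sqrt{\mathrm{Cal}(\mathcal B)}&\le\|\tilde\eta-\eta_{\mathcal J}\|+\|\Pi(\eta-\eta_{\mathcal J})\|+\|\hat h_{\mathcal B}-\tilde\eta\|.\end{aligned}\tag{4}$$

We bound the three norms in turn. The sample scores divide $[0,1]$ into gaps. Let $\gamma(t)$ be the length of the gap containing a fixed point $t$, so that $\mathbb E\gamma(t)\le2/n$.

**The first norm.** Almost surely, $\tilde\eta(u)$ is the value of $\eta_{\mathcal J}$ at an endpoint of the gap containing $u$. A jump of size $a$ at $t$ therefore contributes at most $|a|\gamma(t)$ to $\int|\tilde\eta-\eta_{\mathcal J}|$. The integrand is at most 1, so $\mathbb E\|\tilde\eta-\eta_{\mathcal J}\|^2\le2\omega/n$.

**The second norm.** The function $F(u)=\int_0^u(\eta-\eta_{\mathcal J})$ vanishes at the endpoints of every $J$. At the cut $x\in J$, it satisfies $|F(x)|\le\gamma(\sup J)\operatorname{osc}_J\eta$. Moreover,

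$$\|\Pi(\eta-\eta_{\mathcal J})\|^2\le\int|\Pi(\eta-\eta_{\mathcal J})|\le2\sum_{\text{cuts }x}|F(x)|.$$

The expectation is therefore at most $4\omega/n$.

**The third norm.** We have $|I(J)|\le|J|+\gamma_J$, where $\gamma_J$ is the sum of the distances from $J$ to the nearest outside score on each side, using 0 or 1 if there is none. Again $\mathbb E\gamma_J\le2/n$.

Condition on which observations fall in $J$ and on all scores outside $J$. The $N(J)$ labels in $J$ are then IID $\mathrm{Bernoulli}(\mu_J)$. Also,

$$\mathbb E\frac{\mathbf 1\{N(J)\ge1\}}{N(J)}\le\mathbb E\frac2{N(J)+1}\le\frac2{n|J|}.$$

It follows that $\mathbb E\|\hat h_{\mathcal B}-\tilde\eta\|^2\le\frac4n\sum_J\mu_J(1-\mu_J)$.

Substituting these bounds into (4) proves part (ii) of both theorems. ∎

## Appendix C. Proof of Corollary 3

The quantity $n\Psi_{n,\lambda}$ depends only on $t=n\lambda$. Call it $\Phi(t)$. Using $\lceil\sqrt t\rceil$ equal bins and monotonicity gives $\Phi(t)=O(\sqrt t)$ as $t\to\infty$.

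Choose a scheme with cost at most $\Phi(t)+1$, and let $J_t(u)$ be its bin containing $u$. Then $V(J_t(u))\to0$. If $u\in(0,1)$ and $0<\eta'(u)<\infty$, every nondegenerate interval with endpoint $u$ has positive $V$. Since $V$ increases under inclusion, $|J_t(u)|\to0$. Differentiability at $u$ now gives

$$\mu_{J_t(u)}\to\eta(u),\qquad \frac{V(J_t(u))}{|J_t(u)|^3}\to\frac{\eta'(u)^2}{12}.$$

Write $v_J=\mu_J(1-\mu_J)$. The AM–GM inequality gives $v_J+tV(J)\ge3(tv_J^2V(J)/4)^{1/3}$. Summing over bins and applying Fatou's lemma,

$$\liminf_{t\to\infty}\frac{\Phi(t)}{t^{1/3}}\ge\liminf_{t\to\infty}\,3\int_0^1\Big(\frac{v_{J_t(u)}^2V(J_t(u))}{4|J_t(u)|^3}\Big)^{1/3}du\ge\frac{3\Gamma}{48^{1/3}}>\frac\Gamma2 .$$

Let $c_0\le1$ be the constant in Theorem 1(i). For all sufficiently large $t\le n$, with probability at least $1-C\exp(-c_0\Gamma t^{1/3}/2)$, every admissible scheme satisfies

$$n\,\mathrm{Cal}+t\,\mathrm{Sha}\ge c_0\Gamma t^{1/3}/2 .$$

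Taking $t=n$ proves (a). For (b), take $t=(c_0\Gamma/(4s))^{3/2}$. This is at most $n$, and it is sufficiently large when $s\le s_0$. If $\mathrm{Sha}\le s$, we obtain $n\,\mathrm{Cal}\ge(c_0\Gamma/4)^{3/2}/\sqrt s$. ∎

## Appendix D. Proof of Theorem 4

Take $n$ large, and let $y$ be the vector of labels sorted by score. Let $\Pi_B$ be the matrix that averages over the groups $\{i:(b-1)/B<i/n\le b/B\}$. The matrix $A=\sum_Bw_B\Pi_B$ is nonnegative, with row sums 1.

The function $\sum_Bw_B\hat h_B$ equals $(Ay)_i$ on the cell $C_i=(z_{(i-1)},z_{(i)}]$. Here the first cell starts at 0, and the last is extended to 1. We have $\mathbb E|C_i|\asymp1/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality,

$$\Delta:=\max_i\sup_{u\in C_i}|u-i/n|\qquad\text{satisfies}\qquad\mathbb E\Delta^2=O(1/n).$$

Put $\theta_i=\eta(i/n)$ and $\beta=A\theta-\theta$. Given the scores, the bias on $C_i$ is $\beta_i+O(\Delta)$, and the variance is

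$$v_i=\sum_jA_{ij}^2\,\eta(z_{(j)})(1-\eta(z_{(j)})).$$

Consequently, uniformly in $w$,

$$\mathbb ER+\frac1n\ \asymp\ \frac1n\sum_i\beta_i^2+\mathbb E\sum_i|C_i|v_i+\frac1n.\tag{5}$$

**Upper bound.** For the stated weights, $A_{ij}=O(m/n)$, so $v_i=O(m/n)$. Define

$$\psi(x)=\lceil x\rceil-x-\tfrac12,\qquad\phi(u)=\frac1m\sum_{B=m+1}^{2m}\frac{\psi(Bu)}B .$$

The mean of $j/n$ over group $b$ is $(b-\frac12)/B+O(1/n)$. Taylor's theorem gives

$$\beta_i=\eta'(i/n)\phi(i/n)+O(m^{-2}+n^{-1}).$$

Parseval's identity, applied to the Fourier series $\psi(x)=\sum_{k\ge1}\sin(2\pi kx)/(\pi k)$, yields the classical formula [Fra24]

$$\int_0^1\psi(Bu)\psi(B'u)\,du=\frac{\gcd(B,B')^2}{12BB'}.$$

At most $(2m/d)^2$ pairs $(B,B')$ have greatest common divisor $d$. Thus

$$\int_0^1\phi^2\le m^{-6}\sum_{d\le2m}d^2(2m/d)^2=8m^{-3}.$$

The function $\phi^2$ has total variation $O(1)$, so its Riemann sum differs from its integral by $O(1/n)$. By (5), $\mathbb ER=O(m/n+m^{-3})=O(n^{-3/4})$.

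**Lower bound.** Let $a=\min\eta'>0$. Suppose first that $\sum_{B\le m}w_B\ge1/2$, and put $k=\lfloor n/(2m)\rfloor$. Since $\theta$ is increasing, $\sum_{i\le k}(\Pi_B\theta-\theta)_i\ge0$ for every $B$. For $B\le m$, the first group has size $r\ge2k$, and this sum is at least $ak(r-k)/(2n)\ge ak^2/(2n)$. Hence $\sum_{i\le k}\beta_i\ge ak^2/(4n)$. By Cauchy–Schwarz,

$$\frac1n\sum_i\beta_i^2\ge\frac{a^2k^3}{16n^3}=\Omega(m^{-3}).$$

Otherwise, each row $i$ of $A$ puts mass at least $1/2$ on the indices $j$ with $|j-i|\le n/m$. The sum of $A_{ij}^2$ over these indices is then $\Omega(m/n)$. The event $\{\Delta\le1/8\}$ has probability tending to 1. On it, for $n/3\le i\le2n/3$, all the corresponding scores $z_{(j)}$ lie in $[1/8,7/8]$, where $\eta(1-\eta)$ is bounded away from zero. The cells $C_i$ for these $i$ have total length $\Omega(1)$. Therefore $\mathbb E\sum_i|C_i|v_i=\Omega(m/n)$.

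In either case, (5) gives $\mathbb ER=\Omega(n^{-3/4})$. ∎
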